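\documentclass[11pt,letterpaper]{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\BR}{\mathbf{R}}
\newcommand{\kk}{\mathbf{k}}
\newcommand{\mm}{\mathfrak{m}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\cert}{\mathcal{C}}
\newcommand{\st}{\operatorname{st}}
\newcommand{\MV}{\operatorname{MV}}
\newcommand{\vv}{\mathsf{v}}
\newcommand{\vz}{\mathsf{z}}
\newcommand{\vc}{\mathsf{c}}
\newcommand{\vt}{\mathsf{t}}
\newcommand{\vy}{\mathsf{y}}

\title{The Exact Degree Bound for Real Quantifier Elimination\\
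with One Free Variable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Consider the subsets of the real line defined by first order formulas
  with alternating quantifier blocks of sizes $k_1,\dots,k_\omega$ and
  any number of integer polynomials of degree at most $d\geq 2$. We
  determine exactly the largest algebraic degree of an endpoint of such
  a set. This is the optimal degree in the quantifier elimination
  theorem for one free variable. It lies between $d^K$ and
  $d(2d-1)^{K-1}$, where $K=(k_1+1)\cdots(k_\omega+1)$. As a consequence
  we find the best exponents that general degree bounds can give for the
  formulas used by Hansen, Kouck\'y, Lauritzen, Miltersen and Tsigaridas
  to define values of stochastic games.
\end{abstract}

\section{Introduction}

The first order theory of the reals is a standard tool for showing that a
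number is algebraic and for bounding its degree. Let
$\kk=(k_1,\dots,k_\omega)$ be a list of positive integers. A formula of
\emph{type} $\kk$ and \emph{degree} $d$ has the form
\[
\Phi(y)\;=\;(Q_1x_1\in\RR^{k_1})\cdots(Q_\omega x_\omega\in\RR^{k_\omega})
\;\varphi(y,x_1,\dots,x_\omega)\enspace,
\]
where $Q_i\in\{\exists,\forall\}$ and $\varphi$ is a Boolean combination
of atoms $p>0$, each $p$ being an integer polynomial of total degree at
most $d$. The number of atoms is unrestricted. The formula is
\emph{alternating} if $Q_i\neq Q_{i+1}$ for all $i$. A formula with one
free variable defines a finite union of points and intervals. We call the
boundary points of this set the \emph{endpoints} of the formula. Their
algebraic degree matters in two related settings.

{\it Quantifier elimination. }
Every formula is equivalent to a quantifier free one of degree
$d^{O(k_1)\cdots O(k_\omega)}$; see Renegar \cite{Ren} and Basu, Pollack
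and Roy \cite[Theorem 14.16]{BPR}. With one free variable, the least
possible degree is the largest algebraic degree of an endpoint. Indeed,
some nonzero polynomial of the quantifier free formula must vanish at
each endpoint. Conversely, the set can be described by the minimal
polynomials of the endpoints together with rational isolating intervals.

{\it Stochastic games. }
Hansen, Kouck\'y, Lauritzen, Miltersen and Tsigaridas \cite{HKLMT}
define the value of an Everett or Gillette game with $N$ positions and
$m$ actions by a formula, and deduce that its degree is $m^{O(N^2)}$.
The unspecified constants of the elimination theorem then enter the code
of their algorithms, and they ask for a version with explicit constants.
For an isolated real solution of a system in $n$ unknowns they prove the
explicit degree bound $(2d+1)^n$. They expect the constants for general
formulas to be much worse.

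\subsubsection*{Our Results}

We settle the degree part of this question for one free variable, with a
bound that is attained for every type and every $d\geq2$. For a Laurent
polynomial $P$ in a variable $w$, let $[P]_+$ be the sum of its terms of
positive degree. Define finite sets of polynomials by
$\PP_{\omega+1}=\{dw\}$ and, for $i=\omega,\dots,1$,
\begin{equation}\label{eq:rec}
\PP_i=\Bigl\{\,\bigl[(d-1+w^{-1})^{k_i}P_1\cdots P_j\bigr]_+ \;\Bigm|\;
1\leq j\leq k_i+1,\ \ P_1,\dots,P_j\in\PP_{i+1}\Bigr\}\enspace.
\end{equation}
Let $\Delta(\kk,d)$ be the largest coefficient of $w^1$ in a member of
$\PP_1$. We also put
\[
K=\prod_{i=1}^{\omega}(k_i+1)
\qquad\text{and}\qquad
M(k,d)=\max_{1\leq j\leq k+1}\binom{k}{j-1}d^j(d-1)^{k+1-j}\enspace.
\]

\vspace{5pt}
{\bf Theorem.}
{\em Let $d\geq2$. Every endpoint of a formula of type $\kk$ and degree
$d$ with one free variable has algebraic degree at most $\Delta(\kk,d)$.
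Equality holds for an endpoint of some alternating formula with at most
$3K$ atoms, whose first quantifier may be prescribed. Moreover,
\[
d^K\;\leq\;M(k_\omega,d)^{K/(k_\omega+1)}\;\leq\;\Delta(\kk,d)\;\leq\;
d(2d-1)^{K-1}\enspace,
\]
and the middle inequality is an equality if $d^{k_\omega}\geq 2k_i+1$ for
all $i<\omega$.}
\vspace{5pt}

The true exponent behind $d^{O(k_1)\cdots O(k_\omega)}$ is therefore $K$
for one free variable, and the base is no worse than the one obtained in
\cite{HKLMT} for isolated solutions. For a fixed type and $d\to\infty$,
\[
\Delta(\kk,d)\;\sim\;
\binom{k_\omega}{\lfloor k_\omega/2\rfloor}^{K/(k_\omega+1)}d^K\enspace,
\]
so only the innermost block contributes a binomial factor. Since
$M(k,d)\geq d(2d-1)^k/(k+1)$, the base $2d-1$ cannot be lowered for any
fixed $d$. For small $d$ the recursion \eqref{eq:rec} cannot always be
replaced by the closed form. For instance $\Delta((3,1),2)=384$, while
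$M(1,2)^4=256$.

For one block, closely related bounds were known. Nie and Ranestad
\cite{NR} computed the algebraic degree of a generic polynomial
optimization problem, and the terms of $M(k,d)$ are instances of their
formula. Jeronimo, Perrucci and Tsigaridas \cite{JPT} proved a bound of
the same form, without genericity, for minima over compact components of
basic closed sets. For the elimination of an arbitrary block of $k$
variables, with any number of free variables, Basu and Mohammad-Nezhad
\cite{BM} gave an explicit bound with exponent $2k+O(1)$. When such a
bound is iterated, a factor of at least two is lost in the exponent at
each block. The lower bounds of Davenport and Heintz \cite{DH} and of
Brown and Davenport \cite{BD} show that doubly exponential growth occurs
even for short formulas. We do not restrict the length of formulas, and
to our knowledge no matching upper and lower bounds for general types
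have been published.

The number $\Delta(\kk,d)$ counts the solutions of a system of Lagrange
equations shaped like a game tree. The main difficulty is to show that
degenerate formulas cannot exceed this count. We cannot simply bound the
quantifiers and perturb the coefficients. In the true sentence
$\forall x\,\exists x'\,(x=0\vee xx'=1)$, for example, the variable $x$
may be chosen at a scale adapted to the perturbation. We show that it
suffices to repeat each subformula at sufficiently many infinitesimal
scales, which changes neither the block sizes nor the degree. A second
obstacle is that one generic polynomial may be active at many points at
once. We remove it by subdividing the domains of the quantifiers, and a
second moment argument shows that this process ends.

Several ingredients are borrowed. A ladder of infinitesimals whose length
is governed by the dimension was used by Gabrielov and Vorobjov \cite{GV}
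to approximate homotopy types. Diagonal systems are used to count
critical points in \cite{JPT}, and mixed volumes by Lindberg, Monin and
Rose \cite{LMR}. Letting disjoint cases share their quantifiers is the
``parallel play'' of Carmosino et al.\ \cite{CFI}. As in \cite{HKLMT}, we
obtain rational examples from Hilbert's irreducibility theorem.

The theorem also shows how far the method of \cite{HKLMT} can be taken:

{\em If a formula of type $\kk$ and degree $d\geq 2$ with $\ell$ free
variables has exactly one solution, then each coordinate of the solution
has degree at most $d(2d-1)^{\ell K-1}$. Degree $d^{\ell K}$ occurs for
an alternating formula that begins with a universal quantifier.}

For the formulas of \cite{HKLMT}, the exponent $\ell K$ is $4N^2+2N$ for
Everett games and $8N^2+8N$ for Gillette games. No bound that depends
only on the prefix, the degree and the number of free variables can give
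smaller exponents. The bound $m^N$ for the values themselves, due to
Oliu-Barton \cite{OB}, thus cannot be obtained by applying a sharper
general theorem to these formulas.

All our results concern degrees. We do not bound coefficient sizes or
running times. For several free variables we bound the degrees of
boundary hypersurfaces and of uniquely defined points, but not the degree
of a complete quantifier free description.

\subsubsection*{Structure of the paper}

Section~\ref{sec-pre} fixes notation and states the results we quote.
Section~\ref{sec-tree} introduces tree systems, counts their solutions
and proves the estimates for $\Delta(\kk,d)$. The upper bound is proved
in Section~\ref{sec-upp} and the lower bound in Section~\ref{sec-low}.
Section~\ref{sec-cons} treats several free variables and the formulas for
stochastic games.

\section{Preliminaries}
\label{sec-pre}

Throughout, the type $\kk$ and the degree $d\geq2$ are fixed, and
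$n=k_1+\dots+k_\omega$. Sans serif letters such as $\vz$ and $\vc$ denote
indeterminates.

\subsubsection*{Generic points and infinitesimals}

A tuple is \emph{generic} if its entries are algebraically independent
over $\QQ$.

\begin{lemma}\label{lem:transfer}
  If a first order formula with rational coefficients holds at a generic
  tuple of some real closed field, then it holds at a generic real tuple.
\end{lemma}
\begin{proof}
  By quantifier elimination, the truth value depends only on the signs of
  finitely many nonzero integer polynomials. None of them vanishes at the
  given tuple. By transfer, the same strict inequalities define a
  nonempty open set of real tuples, and this set contains a generic one.
\end{proof}

Let $\BR$ be the real closure of $\RR(t_1,t_2,\dots)$, ordered so that
each $t_{a+1}$ is positive and smaller than all positive elements of
$\RR(t_1,\dots,t_a)$. Put $t_0=1/2$, and for $a\geq0$ let
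\[
O_a=\{q\in\BR \mid |q|\leq t_a^{-r}\text{ for some }r\geq 1\},
\qquad
\mm_a=\{q\in\BR \mid |q|<t_a^{r}\text{ for all }r\geq 1\}\enspace.
\]
The rings $O_a$ increase with $a$ and their maximal ideals $\mm_a$
decrease. Each $O_a$ is a convex subring of a real closed field, so the
residue field $R_a=O_a/\mm_a$ is real closed. We have $R_0=\RR$. The
elements of $\mm_0$ are the \emph{infinitesimals}, and the residue map
$\st\colon O_0\to\RR$ is the \emph{standard part}.

Suppose that $q_0,\dots,q_j$ are nonzero infinitesimals, each smaller in
absolute value than every power of its predecessor. Then, of any two
distinct monomials in the $q_i$, one is an infinitesimal multiple of the
other. In particular $(q_0,\dots,q_j)$ is generic. The same observation
gives the next lemma.

\begin{lemma}\label{lem:dominant}
  Let $H\in\QQ[\vt,\vy]$ be nonzero, and let $y$ be a tuple in $O_0$ with
  $H(t_1,\dots,t_r,y)=0$. View $H$ as a polynomial in $\vt$. Then one of
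  its nonzero coefficients $H_0\in\QQ[\vy]$ satisfies $H_0(\st y)=0$.
\end{lemma}
\begin{proof}
  Divide the equation by the largest monomial in $t_1,\dots,t_r$ that
  occurs in $H$, and take standard parts.
\end{proof}

\subsubsection*{Generalized gradients}

Let $g$ be a locally Lipschitz function on $\RR^r$. Its generalized
gradient $\partial g(y)$ is the convex hull of all limits of gradients
$\nabla g(y')$ with $y'\to y$. We use the following facts from Clarke
\cite[Sections 2.1--2.5]{Cla}.
\begin{enumerate}[(G1)]
\item The set $\partial g(y)$ is nonempty, and it is unchanged if $y'$ is
  required to avoid a given null set. The map $\partial g$ is locally
  bounded and has a closed graph. Also $\partial(-g)=-\partial g$, and
  $\partial(g+g')=\partial g+\nabla g'$ wherever $g'$ is $C^1$.
\item If $g$ is the maximum or the minimum of finitely many locally
  Lipschitz functions $g_j$, then $\partial g(y)$ lies in the convex hull
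  of the sets $\partial g_j(y)$ with $g_j(y)=g(y)$.
\item If the restriction of $g$ to an affine subspace has a local
  extremum at $y$, then $\partial g(y)$ contains a vector orthogonal to
  that subspace.
\end{enumerate}

\subsubsection*{Root counts and specializations}

Let $\MV$ be the mixed volume of $r$ polytopes in $\RR^r$, normalized to
be $1$ on $r$ copies of the standard simplex. It is monotone and
multilinear. It vanishes if some $j$ of the polytopes lie in translates
of one subspace of dimension less than $j$.

\begin{theorem}[Bernstein \cite{Ber}]\label{thm:bernstein}
  A system of $r$ polynomials in $r$ variables, with Newton polytopes
  contained in $\Lambda_1,\dots,\Lambda_r$, has at most
  $\MV(\Lambda_1,\dots,\Lambda_r)$ isolated solutions in $(\CC^*)^r$.
\end{theorem}

\begin{theorem}[Hilbert; see {\cite[Chapter 9]{Lang}}]\label{thm:hilbert}
  Let $F$ be a number field and let $E\in F[\vz,\vc_1,\dots,\vc_s]$ be
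  irreducible, of degree $D\geq1$ in $\vz$. Then the points $c\in\QQ^s$
  for which $E(\vz,c)$ is irreducible of degree $D$ over $F$ are dense in
  $\RR^s$.
\end{theorem}

\section{Tree systems}
\label{sec-tree}

\subsection{Trees and the number $\Delta(\kk,d)$}

By a \emph{tree} we mean a finite rooted tree with all leaves at depth
$\omega+1$. Each node at depth $i$, for $1\leq i\leq\omega$, owns $k_i$
variables of its own. For a node $u$, let $L_u$ be the number of leaves
in the subtree at $u$, and let $X_u$ be the set of variables owned by
nodes of that subtree. For the root we write $L$ and $X$, and we put
$V=|X|+1$. A tree is \emph{proper} if the root has one child and each
node at depth $i\in\{1,\dots,\omega\}$ has at most $k_i+1$ children. For
a proper tree,
\[
L\leq K \qquad\text{and}\qquad
V\leq 1+\sum_{i=1}^\omega k_i\prod_{i'<i}(k_{i'}+1)=K\enspace.
\]

A set $J\subseteq X$ is \emph{admissible} if $|J|=L-1$ and
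$|J\cap X_u|\leq L_u-1$ for all nodes $u$. If the tree $T$ has $A(T)$
admissible sets, we define
\[
\delta(T)=A(T)\,d^L(d-1)^{V-L}\enspace.
\]
We write $\preceq$ for coefficientwise inequality between series in $w$.

\begin{lemma}\label{lem:max}
  Every tree has $\delta(T)\leq\Delta(\kk,d)$, and equality holds for
  some proper tree.
\end{lemma}
\begin{proof}
  Write $\gamma=d-1+w^{-1}$. Put $P_u=dw$ for a leaf, and
  $P_u=[\gamma^{k_i}\prod_{u'}P_{u'}]_+$ for a node at depth
  $i\leq\omega$. Here $u'$ ranges over the children of $u$, and $k_0=0$.
  By induction,
  \[
  P_u=\sum_J d^{L_u}(d-1)^{|X_u|-|J|}\,w^{L_u-|J|}\enspace,
  \]
  where $J$ ranges over the subsets of $X_u$ with
  $|J\cap X_{u'}|\leq L_{u'}-1$ for all $u'$ in the subtree at $u$. So
  $\delta(T)$ is the coefficient of $w$ at the root. The polynomials at
  the roots of proper trees are exactly the members of $\PP_1$. This
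  proves the second claim.

  By induction on \eqref{eq:rec}, every $P\in\PP_i$ satisfies
  $w\preceq P$, and hence $1\preceq\gamma P$. We show that in any tree,
  for $u$ at depth $i\geq1$, the polynomial $P_u$ is dominated by a
  nonempty product of members of $\PP_i$. This is clear for leaves.
  Otherwise, by induction,
  $P_u\preceq[\gamma^{k_i}P_1\cdots P_j]_+$ with $P_r\in\PP_{i+1}$. If
  $j\leq k_i+1$ we are done. If not, the right side is the product of
  $\gamma^{k_i}P_1\cdots P_{k_i+1}\in\PP_i$ and the remaining $P_r$, and
  each of these satisfies $P_r\preceq\gamma^{k_i}P_r^{k_i+1}\in\PP_i$.

  The polynomial at the root is therefore dominated by a nonempty product
  of members of $\PP_1$. The coefficient of $w$ in this product is at
  most $\Delta(\kk,d)$ if there is one factor, and it is zero if there
  are more.
\end{proof}

\begin{proposition}\label{prop:estimates}
  Let $M=M(k_\omega,d)$. Then
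  $d^K\leq M^{K/(k_\omega+1)}\leq\Delta(\kk,d)\leq d(2d-1)^{K-1}$. If
  $d^{k_\omega}\geq2k_i+1$ for all $i<\omega$, then
  $\Delta(\kk,d)=M^{K/(k_\omega+1)}$.
\end{proposition}
\begin{proof}
  The choice $j=k_\omega+1$ gives $M\geq d^{k_\omega+1}$. Some member of
  $\PP_\omega$ has linear coefficient $M$, and taking $k_i+1$ equal
  factors in \eqref{eq:rec} raises the linear coefficient to the power
  $k_i+1$. This proves the first two inequalities. For the third, every
  proper tree has
  \[
  \delta(T)\leq\binom{V-1}{L-1}d^L(d-1)^{V-L}\leq d(2d-1)^{V-1}
  \leq d(2d-1)^{K-1}\enspace.
  \]

  For the last claim let $D_\omega=M$ and $\theta_\omega=d$, and for
  $i<\omega$ let
  \[
  D_i=D_{i+1}^{k_i+1},\qquad
  \theta_i=k_i(d-1)+(k_i+1)\theta_{i+1}\enspace.
  \]
  Then $\theta_i\leq(2k_i+1)\theta_{i+1}\leq d^{k_\omega}\theta_{i+1}$.
  Hence $\theta_{\omega-1}\leq D_\omega$, and inductively
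  $\theta_i\leq MD_{i+2}\leq D_{i+1}$ for $i<\omega-1$. We show that
  $P\preceq D_iw/(1-\theta_iw)$ for all $P\in\PP_i$. The case $i=1$ then
  gives the claim.

  In the member of $\PP_\omega$ with $j$ factors, the coefficient of
  $w^{r+1}$ for $0\leq r<j$ is $d^r$ times the term of index $j-r$ in the
  definition of $M$. So the statement holds for $i=\omega$. For
  $i<\omega$, a member of $\PP_i$ with $j$ factors is dominated by
  \[
  D_{i+1}^j\,w^{j-k_i}\,\frac{(1+(d-1)w)^{k_i}}{(1-\theta_{i+1}w)^j}
  \;\preceq\;\frac{D_{i+1}^j\,w^{j-k_i}}{1-\theta_iw}\enspace.
  \]
  The coefficient of $w^{r+1}$ on the right is
  $D_{i+1}^j\theta_i^{\,r+k_i+1-j}\leq D_i\theta_i^r$.
\end{proof}

\subsection{The number of solutions}

Give each leaf $\lambda$ of a tree $T$ a polynomial
$p_\lambda(z,x_1,\dots,x_\omega)$ of degree at most $d$. Let
$c\in\CC^s$ list the coefficients of all monomials of degree at most $d$
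in all these polynomials. Let $x^\lambda$ be the list of variables owned
by the ancestors of $\lambda$. The \emph{tree system} $\Sigma_T(c)$ is
\begin{align}
p_\lambda(z,x^\lambda)&=0 &&\text{for each leaf }\lambda,\label{eq:leaf}\\
\sum_{\lambda\text{ below }u}\mu_\lambda\,
\frac{\partial p_\lambda}{\partial\xi}(z,x^\lambda)&=0
&&\text{for each node $u$ and each variable $\xi$ owned by $u$.}
\label{eq:node}
\end{align}
The unknowns are $z$, the variables in $X$, and the multipliers
$\mu_\lambda$. We require all multipliers to be nonzero, and we normalize
a fixed one of them to be $1$. There are then $V+L-1$ equations and as
many unknowns. A \emph{frozen version} of the system is obtained by
choosing some of the variables $\xi$, possibly none, and replacing their
equations \eqref{eq:node} by equations $\xi=q_\xi$ with $q_\xi\in\QQ$.

\begin{proposition}\label{prop:count}
  For generic $c$, every frozen version of $\Sigma_T(c)$ has at most
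  $\delta(T)$ complex solutions, and $\Sigma_T(c)$ itself has exactly
  $\delta(T)$.
\end{proposition}
\begin{proof}
  Suppose that $r$ variables are frozen, and fix values of the remaining
  $V+L-1-r$ unknowns. The remaining $V+L-1-r$ equations are linear in
  $c$. They are linearly independent, because the value and the first
  derivatives of each $p_\lambda$ at one point can be prescribed freely,
  and no two equations involve the same one of these quantities. Hence
  the pairs consisting of a vector $c$ and a solution form a vector
  bundle $\XX$. It is smooth, irreducible, defined over $\QQ$ and of
  dimension $s$. For generic $c$ the system therefore has finitely many
  solutions, and by generic smoothness they are all simple.

  \emph{Upper bound.} After a translation of $z$ and of the variables in
  $X$, all solutions lie in the torus. Let $\Lambda$ be the standard
  simplex in the space $\RR^V$ of exponents of these unknowns. In the
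  space $\RR^{L-1}$ of exponents of the multipliers, let $\Lambda_u$ be
  the Newton polytope of $\sum_{\lambda\text{ below }u}\mu_\lambda$. It
  is a face of dimension $L_u-1$ of the standard simplex. The equations
  \eqref{eq:leaf} have Newton polytopes in $d\Lambda$, and the equations
  \eqref{eq:node} have Newton polytopes in $(d-1)\Lambda+\Lambda_u$. The
  latter also holds for $\xi=q_\xi$, once we multiply it by some
  $\mu_\lambda$ with $\lambda$ below $u$.

  Expand the mixed volume by multilinearity. A term is specified by the
  set $J$ of variables $\xi$ for which the summand $\Lambda_u$ is chosen.
  By the vanishing criterion, the term is zero unless $|J|=L-1$. It is
  also zero if $|J\cap X_u|>L_u-1$ for some $u$, since the polytopes
  chosen for $J\cap X_u$ all lie in $\Lambda_u$. The mixed volume of $V$
  copies of $\Lambda$ and $L-1$ copies of the standard simplex of
  $\RR^{L-1}$ is $1$. So by monotonicity, the term of an admissible $J$
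  is at most $d^L(d-1)^{V-L}$. Theorem~\ref{thm:bernstein} now gives the
  bound $\delta(T)$.

  \emph{Lower bound.} Consider the diagonal polynomials
  \[
  p_\lambda=a_{\lambda,0}+a_{\lambda,z}z^d+
  \sum_{\xi\text{ in }x^\lambda}a_{\lambda,\xi}\,\xi^d
  \]
  with generic coefficients. Put $a_{\lambda,\xi}=0$ if $\xi$ is not in
  $x^\lambda$, and view $a$ as a matrix with one row for each leaf.
  Equation \eqref{eq:node} becomes
  $\xi^{d-1}\sum_\lambda\mu_\lambda a_{\lambda,\xi}=0$.

  Let $J$ be admissible and let $J'\subseteq J$ be nonempty. The topmost
  owners of variables in $J'$ have disjoint subtrees. By admissibility at
  these nodes, the columns $J'$ have nonzero entries in at least $|J'|+1$
  rows. By Hall's theorem, the columns $J$ can thus be matched to the
  rows so as to avoid any prescribed row. The nonzero entries are
  generic, and the columns $0$ and $z$ have no zero entries. It follows
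  that all maximal minors of the submatrix with columns $J$ are nonzero,
  and likewise for the columns $J\cup\{0,z\}$.

  The equations $\sum_\lambda\mu_\lambda a_{\lambda,\xi}=0$ for
  $\xi\in J$ therefore have a unique normalized solution $\mu$, and it
  has no zero entry. For $\xi\notin J$ the corresponding sum is nonzero,
  by genericity. Set $\xi=0$ for all $\xi\notin J$. Then \eqref{eq:leaf}
  determines nonzero values of $z^d$ and of $\xi^d$ for $\xi\in J$. This
  gives $d^L$ solutions. Near each of them, the equations for
  $\xi\notin J$ are equivalent to $\xi^{d-1}=0$, and the other equations
  express the other unknowns as analytic functions of these $V-L$
  variables. So each solution is isolated, of multiplicity $(d-1)^{V-L}$.

  Different sets $J$ give different solutions, so the total multiplicity
  is $\delta(T)$. Isolated solutions of a square system persist, counted
  with multiplicity, under small perturbations. A nearby generic $c$ thus
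  has at least $\delta(T)$ solutions, and then so does every generic $c$.
\end{proof}

\section{Degree upper bounds for endpoints}
\label{sec-upp}

In this section we prove the following theorem. The formula need not be
alternating.

\begin{theorem}\label{thm:upper}
  Every endpoint of a formula of type $\kk$ and degree $d\geq 2$ with one
  free variable has algebraic degree at most $\Delta(\kk,d)$.
\end{theorem}

We first replace the formula by a continuous function with generic
coefficients. We then find a solution of a tree system among the
optimality conditions for this function.

\subsection{Schemes and general position}

We define terms and expressions by downward induction on their
\emph{level}. A \emph{term} of level $\omega+1$ is a polynomial of degree
at most $d$ in $z,x_1,\dots,x_\omega$. An \emph{expression} of level $i$
is built from finitely many terms of level $i$ by binary minima and
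maxima. A term of level $i\leq\omega$ has the form $\max_{x_i\in B}e$ or
$\min_{x_i\in B}e$, where $e$ is an expression of level $i+1$ and $B$ is
a \emph{box}, that is, a product of closed bounded intervals. An
expression of level $i$ defines a continuous semi-algebraic function of
$y=(z,x_1,\dots,x_{i-1})$, which over $\RR$ is locally Lipschitz. The
negative of an expression is again an expression.

A \emph{scheme} $S$ is an expression of level $1$ whose boxes have
rational corners, and in which each occurrence of a polynomial has its
own \emph{label} $\lambda$ and its own full set of indeterminate
coefficients. We write $p_\lambda$ for the polynomial with label
$\lambda$, $c$ for the vector of all coefficients, and $f_S(z;c)$ for the
value of $S$.

An \emph{instance} is a scheme $S$ together with a generic tuple $(z,c)$
over $\RR$ or $\BR$. Its value $v=f_S(z;c)$ is definable from $(z,c)$,
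and hence algebraic over $\QQ(z,c)$. The rational polynomials vanishing
at $(v,z,c)$ are therefore the multiples of one irreducible polynomial
$G(\vv,\vz,\vc)$. We call $\deg_{\vz}G$ the \emph{degree} of the
instance. It is positive if and only if $(v,c)$ is generic, and then
$G(v,\vz,c)$ is irreducible over $\QQ(v,c)$ by Gauss's lemma.

For $0\leq a<b$, say that a tuple $y$ over $\BR$ \emph{avoids} $[a,b]$ if
its entries lie in $O_a$ and $\ZZ[y]\cap\mm_a\subseteq\mm_b$. Such a
tuple also avoids every subinterval. Each integer polynomial has the same
sign at all the residues $y\bmod\mm_r$ with $a\leq r\leq b$. By
quantifier elimination, a formula has the same truth value at all these
residues, evaluated in the respective fields $R_r$.

\begin{lemma}\label{lem:scales}
  Let $1\leq i\leq\omega+1$, and let
  $\Psi(y)=(Q_ix_i)\cdots(Q_\omega x_\omega)\,\varphi$ be a formula of
  degree $d$, where $y=(z,x_1,\dots,x_{i-1})$. For every $a\geq0$ there
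  are $b>a$ and an expression $e$ of level $i$ such that, for all $y$
  that avoid $[a,b]$,
  \[
  e(y)\geq t_b/2\ \text{ if $\Psi(y\bmod\mm_a)$ holds},\qquad
  e(y)\leq -t_b/2\ \text{ otherwise}.
  \]
  The coefficients in $e$ lie in $\ZZ[t_1,\dots,t_b]$, and its boxes are
  powers of intervals $[-1/t_r,1/t_r]$ with $r\leq b$.
\end{lemma}
\begin{proof}
  We use downward induction on $i$. For $i=\omega+1$ take $b=a+1$,
  replace each atom $p>0$ by $p-t_b$, and replace $\wedge,\vee,\neg$ by
  minimum, maximum and change of sign. This works because $p(y)$ either
  lies in $\mm_b$ or has absolute value at least some power of $t_a$.

  Let $i\leq\omega$. By negating if necessary, we may assume that
  $\Psi=(\exists x)\Psi'(y,x)$. Put $a_0=a+1$. For $j=0,\dots,n+1$ in
  turn, apply the induction hypothesis to $\Psi'$ and $a_j$, obtaining
  $a_{j+1}>a_j$ and an expression $e_j$. Let $b=a_{n+2}$ and
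  \[
  e(y)=\max_{x\in B}\ \min\bigl(e_0(y,x),\dots,e_{n+1}(y,x)\bigr),
  \qquad B=[-1/t_{a+1},1/t_{a+1}]^{k_i}\enspace.
  \]
  Let $y$ avoid $[a,b]$.

  Suppose first that $\Psi(y\bmod\mm_a)$ is false, and let $x\in B$. We
  claim that $(y,x)$ avoids one of the intervals $[a_j,a_{j+1}]$.
  Otherwise $\ZZ[y,x]$ contains an element
  $q_j\in\mm_{a_j}\setminus\mm_{a_{j+1}}$ for every $j$. Each $|q_{j+1}|$
  is then smaller than every power of $|q_j|$, so these $n+2$ elements
  form a generic tuple. This is impossible, as $(y,x)$ has at most $n+1$
  entries. Fix $j$ as in the claim. Since $\Psi(y\bmod\mm_{a_j})$ is
  false, so is $\Psi'((y,x)\bmod\mm_{a_j})$. Hence
  $e_j(y,x)\leq-t_{a_{j+1}}/2\leq-t_b/2$. As $x$ was arbitrary,
  $e(y)\leq-t_b/2$.

  Suppose next that $\Psi(y\bmod\mm_a)$ is true. Then $\Psi$ holds at
  $\hat y=y\bmod\mm_b$ in $R_b$. Consider the convex subring
  $\hat O=O_a/\mm_b$ of $R_b$. Because $y$ avoids $[a,b]$, every nonzero
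  element of $\ZZ[\hat y]$ is a unit of $\hat O$. So
  $\QQ(\hat y)\subseteq\hat O$. A convex subring is integrally closed, so
  $\hat O$ also contains the real closure $F$ of $\QQ(\hat y)$ in $R_b$.
  Choose a witness $\hat x\in F^{k_i}$ for $\Psi(\hat y)$ and lift it to
  $x\in O_a^{k_i}\subseteq B$. The residue of any element of $\ZZ[y,x]$
  lies in the field $F$, so it is zero or a unit of $\hat O$. Thus
  $(y,x)$ avoids $[a,b]$. It follows that $\Psi'$ holds at
  $(y,x)\bmod\mm_{a_j}$ and that $e_j(y,x)\geq t_b/2$, for all $j$. Hence
  $e(y)\geq t_b/2$.
\end{proof}

\begin{proposition}\label{prop:generic}
  If $\alpha$ is an endpoint of a formula $\Phi(z)$ of type $\kk$ and
  degree $d$, then some instance has degree at least $\deg(\alpha)$.
\end{proposition}
\begin{proof}
  Apply Lemma~\ref{lem:scales} to $\Phi$ with $a=0$. Rescale the bound
  variables in each term so that all boxes become powers of $[-1,1]$.
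  This gives a scheme $S$ and a vector $c^0\in\QQ(t_1,\dots,t_b)^s$ with
  $e(z)=f_S(z;c^0)$. Put
  \[
  c=c^0+(t_{b+1},\dots,t_{b+s}),\qquad v=t_{b+s+1}\enspace.
  \]
  The tuple $(v,c)$ is generic. Every real $z$ avoids $[0,b]$, and
  $f_S(z;c)-v$ differs from $e(z)$ by at most a real multiple of
  $t_{b+1}$. So for real $z$, the number $f_S(z;c)-v$ is positive if
  $\Phi(z)$ holds and negative otherwise.

  By the intermediate value theorem in $\BR$, the set
  $Z=\{z\in\BR\mid f_S(z;c)=v\}$ meets
  $[\alpha-\epsilon,\alpha+\epsilon]$ for every real $\epsilon>0$. The
  graph of $f_S$ has empty interior, so it lies in the zero set of a
  nonzero rational polynomial. Since $(v,c)$ is generic, $Z$ is finite.
  Hence some $\beta\in Z$ has $\st\beta=\alpha$.

  Now $v$ is algebraic over $\QQ(\beta,c)$, so $(\beta,c)$ is generic and
  defines an instance. Let $G$ be its polynomial. Then $G(v,\vz,c)$ is a
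  nonzero polynomial over $\QQ(t_1,\dots,t_{b+s+1})$ with root $\beta$.
  After clearing denominators, Lemma~\ref{lem:dominant} gives a nonzero
  rational polynomial of degree at most $\deg_{\vz}G$ with root $\alpha$.
\end{proof}

\subsection{Certificates}

\begin{definition}
  Let $S$ be a scheme and let $(v,z,c)$ be a tuple in a real closed
  field. A \emph{balanced family} for $(v,z,c)$ is a finite set of pairs
  $(\lambda,x)$, each consisting of a label and a point
  $x=(x_1,\dots,x_\omega)$, with positive weights $\mu_{\lambda,x}$ of
  sum $1$, such that the following hold.
  \begin{enumerate}[(B1)]
  \item Every pair satisfies $p_\lambda(z,x)=v$.
  \item Let $h=(x_1,\dots,x_i)$ be an initial segment of one of the
    points, and let $\xi$ be a variable of block $i$. Then the value of
    $\xi$ in $h$ is rational, or
    \[
    \sum_{(\lambda,x)\,:\,x\text{ extends }h}\mu_{\lambda,x}\,
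    \frac{\partial p_\lambda}{\partial\xi}(z,x)=0\enspace.
    \]
  \end{enumerate}
  A \emph{certificate} for $(S,z,c)$ is a balanced family for
  $(f_S(z;c),z,c)$ with at most $(n+2)^{\omega+1}$ pairs, such that for
  every pair $(\lambda,x)$ and every $i$, the block $x_i$ lies in the box
  of the term of level $i$ that contains $p_\lambda$.
\end{definition}

It is essential below that the bound on the number of pairs does not
depend on $S$.

\begin{lemma}\label{lem:cert}
  Every $(S,z,c)$ over a real closed field has a certificate.
\end{lemma}
\begin{proof}
  We prove this with ``rational'' in (B2) strengthened to ``a coordinate
  of a corner of a box of $S$''. For fixed $S$ that is a first order
  statement, so we may work over $\RR$. Fix $c$.

  Consider a term $g(y)=\max_{x\in B}e'(y,x)$, or the same with a
  minimum. Let $\Gamma_g(y)$ be the set of vectors $\zeta$ for which
  there are $x\in B$ and $\eta$ such that $e'(y,x)=g(y)$,
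  $(\zeta,\eta)\in\partial e'(y,x)$, and $\eta$ is zero in every
  coordinate in which $x$ is interior to its interval. We claim that
  $\partial g(y)$ lies in the convex hull of $\Gamma_g(y)$.

  The function $g$ is semi-algebraic, so it is $C^1$ outside a closed
  null set. Let $y'$ lie outside this set, and let $x'$ be optimal for
  $y'$. Fix those coordinates of $x'$ that are at an end of their
  interval. On the resulting affine subspace, $e'-g$ has a local extremum
  at $(y',x')$. By (G1) and (G3), $\nabla g(y')\in\Gamma_g(y')$. By (G1)
  and the compactness of $B$, the map $\Gamma_g$ has a closed graph.
  Letting $y'\to y$ proves the claim. For a polynomial term $g$ we put
  $\Gamma_g(y)=\{\nabla g(y)\}$.

  We now prove the following by downward induction on $i$. Let $e$ be an
  expression of level $i$ in $S$, let $y=(z,x_1,\dots,x_{i-1})$, and let
  $\zeta\in\partial e(y)$. Then there is a family of at most
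  $(n+2)^{\omega+2-i}$ pairs, with positive weights of sum $1$, such that:
  all points extend $(x_1,\dots,x_{i-1})$; (B1) holds with $v=e(y)$; (B2)
  and the box condition hold for the blocks $i,\dots,\omega$; and
  $\sum\mu_{\lambda,x}\nabla_yp_\lambda(z,x)=\zeta$.

  By (G2), the claim and Carath\'eodory's theorem, $\zeta$ is a convex
  combination of at most $n+2$ vectors $\zeta'$, each in $\Gamma_g(y)$
  for a term $g$ of $e$ with $g(y)=e(y)$. If $i=\omega+1$, each $\zeta'$
  yields a single pair. Otherwise apply the induction hypothesis to
  $(\zeta',\eta)\in\partial e'(y,x)$. The condition on $\eta$ is then
  (B2) for block $i$. Finally take the corresponding convex combination
  of the families, adding the weights of equal pairs. This preserves
  (B2), since its first alternative depends only on $h$ and its second is
  linear in the weights.

  The lemma is the case $i=1$, with any $\zeta\in\partial e(z)$.
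\end{proof}

\begin{lemma}\label{lem:moments}
  Let $(v,z,c)$ be real with $(z,c)$ generic. Let $\lambda$ be a label
  and let $\kappa$ be a monomial of degree at most $d$. Then
  $\sum_x\mu_{\lambda,x}\,\kappa(z,x)$ has the same value in all real
  balanced families for $(v,z,c)$.
\end{lemma}
\begin{proof}
  Differentiation with respect to the coefficient of $\kappa$ in
  $p_\lambda$ is a derivation of $\QQ(z,c)$. As the characteristic is
  zero, it extends to a derivation $D$ of the field $\RR$. Applying $D$
  to (B1) for a pair $(\lambda',x)$ gives
  \[
  Dv=[\lambda'=\lambda]\,\kappa(z,x)+
  \sum_\xi\frac{\partial p_{\lambda'}}{\partial\xi}(z,x)\,D(x_\xi)
  \enspace,
  \]
  where $x_\xi$ is the value of $\xi$ in $x$, and the bracket is $1$ if
  $\lambda'=\lambda$ and $0$ otherwise. Sum these equations with the
  weights of the family. For $\xi$ in block $i$, group the pairs by their
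  initial segment of length $i$. By (B2) each group contributes zero,
  because $D$ vanishes on $\QQ$. So the sum in the statement equals $Dv$,
  whatever the family.
\end{proof}

A certificate may use one label at several points. It is then not a
solution of a tree system with independent coefficients, and it need not
be isolated. The next proposition removes this possibility.

\begin{proposition}\label{prop:distinct}
  If some instance has degree at least $D_0$, then some real instance of
  degree at least $D_0$ has a certificate in which no label occurs twice.
\end{proposition}
\begin{proof}
  Among all certificates of all instances of degree at least $D_0$,
  choose a certificate $\cert$ with the largest number of distinct
  labels. This is possible by Lemma~\ref{lem:cert} and the bound on the
  number of pairs. Let $(S,z,c)$ be its instance, with value $v$ and
  polynomial $G$.

  We may assume that the instance and $\cert$ are real. To see this,
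  consider the following property of $(z,c)$: we have
  $G(f_S(z;c),z,c)=0$, and there is a certificate with the same labels as
  $\cert$ that uses the first alternative of (B2) only for the finitely
  many rational numbers occurring in $\cert$. This property is first
  order, so Lemma~\ref{lem:transfer} applies. The resulting real instance
  has the same polynomial $G$, since $G$ is irreducible.

  Suppose that a label $\lambda_0$ occurs in $\cert$ with two different
  points. Normalize the weights of the pairs with this label to a
  probability distribution. Some coordinate $\xi$ then has standard
  deviation $\sigma>0$.

  We construct a finer scheme $S'$, working from level $\omega$ to level
  $1$. Write each box $B$ as a finite union of rational boxes $B'$ with
  sides shorter than $\sigma$. Replace $\max_{x_i\in B}e$ by the maximum
  of the terms $\max_{x_i\in B'}e$, giving each copy of $e$ new labels,
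  and treat minima in the same way. Each label of $S'$ is a copy of a
  label of $S$. If $\iota$ is the linear map that copies coefficients
  accordingly, then $f_{S'}(z;\iota c)=v$. Let
  \[
  c'=\iota c+(t_1,\dots,t_{s'}),\qquad v'=f_{S'}(z;c')\enspace,
  \]
  where $s'$ is the number of coefficients of $S'$. Then $(S',z,c')$ is
  an instance over $\BR$, and $\st v'=v$.

  Let $G'$ be the polynomial of this instance. Apply
  Lemma~\ref{lem:dominant} to the nonzero polynomial
  $G'(\vv,\vz,\iota\vc+\vt)$ and the tuple $(v',z,c)$. We obtain a
  nonzero rational polynomial that vanishes at $(v,z,c)$ and has degree
  at most $\deg_{\vz}G'$ in $\vz$. It is a multiple of $G$, so the new
  instance has degree at least $D_0$.

  Let $\cert'$ be a certificate for the new instance. Replace its points
  and weights by their standard parts, and each label by the label of
  which it is a copy. Merge equal pairs and delete pairs of weight zero.
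  The result is a real balanced family for $(v,z,c)$. Indeed, (B1) is
  clear. For (B2), a coordinate with irrational standard part is itself
  irrational, so the required sum is the standard part of a sum of
  vanishing sums.

  By Lemma~\ref{lem:moments}, and because $d\geq2$, each label has the
  same moments of orders $0$, $1$ and $2$ in this family as in $\cert$.
  The moments of order $0$ show that every label in $\cert$ has a copy in
  $\cert'$. The moments of orders $1$ and $2$ show that, for the label
  $\lambda_0$, the coordinate $\xi$ still has standard deviation
  $\sigma$. For a single copy of $\lambda_0$, this coordinate is confined
  to an interval shorter than $\sigma$. So at least two copies of
  $\lambda_0$ occur in $\cert'$. Thus $\cert'$ has more distinct labels
  than $\cert$, a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
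  Let $\alpha$ be an endpoint. By Propositions~\ref{prop:generic}
  and~\ref{prop:distinct}, there is a real instance $(S,z,c)$, with value
  $v$ and polynomial $G$, such that $\deg_{\vz}G\geq\deg(\alpha)\geq1$
  and some certificate $\cert$ has no repeated label. In particular
  $(v,c)$ is generic.

  Form a tree $T$ whose nodes at depth $i\leq\omega$ are the initial
  segments of length $i$ of the points in $\cert$, and whose leaves are
  the pairs in $\cert$. Give the leaf $(\lambda,x)$ the polynomial
  $p_\lambda-v$. As the labels are distinct, the coefficients of these
  polynomials form a generic tuple. Freeze each variable whose value in
  $\cert$ is rational at that value. By (B1) and (B2), the number $z$,
  the points of $\cert$ and the rescaled weights solve this frozen tree
  system.

  The system is defined over $\QQ(v,c)$, and by
  Proposition~\ref{prop:count} it has at most $\delta(T)$ solutions. Each
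  of the $\deg_{\vz}G$ conjugates of $z$ over $\QQ(v,c)$ occurs in one of
  them. By Lemma~\ref{lem:max},
  \[
  \deg(\alpha)\leq\deg_{\vz}G\leq\delta(T)\leq\Delta(\kk,d)\enspace.
  \qedhere
  \]
\end{proof}

\section{Degree lower bounds for endpoints}
\label{sec-low}

Fix alternating quantifiers $Q_1,\dots,Q_\omega$. Together with
Lemma~\ref{lem:max}, Proposition~\ref{prop:estimates} and
Theorem~\ref{thm:upper}, the following result completes the proof of the
main theorem.

\begin{theorem}\label{thm:lower}
  Let $d\geq2$ and let $T$ be a proper tree. There is a formula of type
  $\kk$ and degree $d$, with the given alternating quantifiers, one free
  variable and at most $3K$ atoms, that has an endpoint of degree exactly
  $\delta(T)$.
\end{theorem}

We show that $z$ generates the whole solution of the tree system, that a
real solution is the threshold of a game played on the tree, and that
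this game can be written with the given prefix. Recall from the proof of
Lemma~\ref{lem:max} that $\delta(T)\geq1$ for every proper tree.

\subsection{The eliminant}

\begin{lemma}\label{lem:eliminant}
  For a proper tree $T$ there is an absolutely irreducible
  $E_T\in\QQ[\vz,\vc]$, of degree $\delta(T)$ in $\vz$, such that
  $E_T(z,c)=0$ whenever $z$ occurs in a solution of $\Sigma_T(c)$.
\end{lemma}
\begin{proof}
  Let $\XX$ be the variety from the proof of
  Proposition~\ref{prop:count}, with no variable frozen. By that
  proposition, the function field $\QQ(\XX)$ has degree $\delta(T)$ over
  $\QQ(c)$. The closure of the image of $\XX$ in the space of pairs
  $(z,c)$ is an irreducible complex hypersurface defined over $\QQ$. Let
  $E_T$ be its equation. It remains to show that $\QQ(\XX)=\QQ(z,c)$.

  Let $D$ be differentiation with respect to the coefficient of a
  monomial $\kappa$ in $p_\lambda$. It extends uniquely from $\QQ(c)$ to
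  $\QQ(\XX)$, and $Dz\in\QQ(z,c)$. Apply $D$ to the equations
  \eqref{eq:leaf} and sum with the multipliers. Using \eqref{eq:node}, we
  get
  \[
  \mu_\lambda\,\kappa(z,x^\lambda)+\rho\,Dz=0,\qquad\text{where }
  \rho=\sum_{\lambda'}\mu_{\lambda'}
  \frac{\partial p_{\lambda'}}{\partial z}(z,x^{\lambda'})\enspace.
  \]
  The choice $\kappa=1$ shows that $\rho\neq0$ and
  $\mu_\lambda/\rho\in\QQ(z,c)$. As one multiplier equals $1$, all
  multipliers lie in $\QQ(z,c)$. The choice $\kappa=\xi$ then shows that
  every variable $\xi\in X$ lies there too.
\end{proof}

\subsection{The game on the tree}

For real coefficients $c$ we define a function $g_u$ for each node $u$
other than the root. For a leaf, $g_\lambda=p_\lambda$. For a node at
depth $i$ with children $u_1,\dots,u_j$, let $B_u=[-1,1]^{k_i}$ and
$y=(z,x_1,\dots,x_{i-1})$, and put
\begin{equation}\label{eq:game}
g_u(y;c)=
\begin{cases}
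\max_{x_i\in B_u}\ \min_r\ g_{u_r}(y,x_i;c) & \text{if }Q_i=\exists,\\
\min_{x_i\in B_u}\ \max_r\ g_{u_r}(y,x_i;c) & \text{if }Q_i=\forall.
\end{cases}
\end{equation}
We write $g(z;c)$ for the function of the unique node at depth $1$.

We next choose a base point $c^0$. For a block of variables
$\xi_1,\dots,\xi_k$ and for $1\leq r\leq j\leq k+1$, define
\[
q_{j,r}=\psi_r-(\xi_j^2+\dots+\xi_k^2),\qquad
\psi_r=\xi_r\ \ (r<j),\qquad\psi_j=-(\xi_1+\dots+\xi_{j-1})\enspace.
\]
The $\psi_r$ sum to zero. Hence $\min_rq_{j,r}\leq0$, with equality only
at the origin. Let $\sigma_i=1$ if $Q_i=\exists$ and $\sigma_i=-1$
otherwise. For a leaf $\lambda$, suppose that its ancestor at depth $i$
has $j_i$ children, and that the path to $\lambda$ continues through
child number $r_i$. Let $c^0$ be the coefficient vector of the
polynomials
\[
p^0_\lambda=-z+\sum_{i=1}^\omega\sigma_i\,q_{j_i,r_i}(x_i)\enspace.
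\]

\begin{lemma}\label{lem:threshold}
  There are a rational $\epsilon>0$ and a neighborhood $U$ of $c^0$ with
  the following property. For $c\in U$, the function $g(\cdot\,;c)$ is
  strictly decreasing on $[-\epsilon,\epsilon]$ and has a zero
  $\beta(c)\in(-\epsilon,\epsilon)$. There is a solution of $\Sigma_T(c)$
  with $z=\beta(c)$, in which $z$ and the variables in $X$ tend to $0$ as
  $c\to c^0$.
\end{lemma}
\begin{proof}
  At $c^0$, downward induction shows that for $u$ at depth $i$ the
  function $g_u$ is the part of $p^0_\lambda$ that involves only
  $z,x_1,\dots,x_{i-1}$, for any leaf $\lambda$ below $u$. In particular
  $g(z;c^0)=-z$, and
  \[
  g_{u_r}(y,x_i;c^0)=g_u(y;c^0)+\sigma_i\,q_{j,r}(x_i)\enspace,
  \]
  so the unique optimal point in \eqref{eq:game} is $x_i=0$.

  We show by downward induction that $g_u$ is smooth near
  $(y;c)=(0;c^0)$. As $(y;c)\to(0;c^0)$, all optimal points $x_i$ tend to
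  $0$, by continuity and uniqueness. They are thus interior to $B_u$, and
  the $g_{u_r}$ are smooth near them. At an optimal point there are
  weights $\nu_r\geq0$, supported on the indices with $g_{u_r}=g_u$, such
  that
  \begin{equation}\label{eq:kkt}
  \sum_r\nu_r=1,\qquad\sum_r\nu_r\nabla_{x_i}g_{u_r}=0\enspace.
  \end{equation}
  At the base point the only solution of \eqref{eq:kkt} is $\nu_r=1/j$.
  So nearby all $\nu_r$ are close to $1/j$, and hence $g_{u_r}=g_u$ for
  all $r$.

  These $j$ equalities and \eqref{eq:kkt} form a square system for $x_i$,
  $\nu$ and the number $g_u$. Its linearization at the base point is
  \[
  \sigma_i\psi_r(\dot\xi)=\dot g_u\ \ (r\leq j),\qquad
  \dot\nu_r=\dot\nu_j\ \ (r<j),\qquad
  \sum_r\dot\nu_r=0,\qquad
  \dot\xi_r=0\ \ (r\geq j)\enspace.
  \]
  Summing the first group gives $\dot g_u=0$, and then $\dot\xi=0$ and
  $\dot\nu=0$. By the implicit function theorem, $x_i$, $\nu$ and $g_u$
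  are smooth functions of $(y;c)$. Differentiating $g_{u_r}=g_u$ and
  using \eqref{eq:kkt} gives
  \begin{equation}\label{eq:envelope}
  \nabla_yg_u=\sum_r\nu_r\nabla_yg_{u_r}\enspace.
  \end{equation}

  Since $g$ is smooth near $(0;c^0)$ and $g(z;c^0)=-z$, the first
  assertion follows. For the second, start from $z=\beta(c)$ and choose
  the optimal point at every node, from the top down. These points tend
  to $0$ as $c\to c^0$. All the functions $g_u$ take the value $0$ at the
  chosen points, which gives \eqref{eq:leaf}. Let $\mu_\lambda>0$ be the
  product of the weights $\nu_r$ along the path to $\lambda$. Then
  \eqref{eq:kkt} and repeated use of \eqref{eq:envelope} give
  \eqref{eq:node}. Finally rescale $\mu$.
\end{proof}

\subsection{Sharing the quantifiers}

\begin{lemma}\label{lem:prenex}
  For rational $c$, the condition $g(z;c)\geq0$ is expressed by a formula
  of type $\kk$ and degree $d$ with quantifiers $Q_1,\dots,Q_\omega$ and
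  at most $3K$ atoms. If $Q_1=\forall$, then any finite conjunction of
  such conditions, possibly in different free variables, is also
  expressed by a formula of degree $d$ with this prefix.
\end{lemma}
\begin{proof}
  Translate the variables of each node by an integer vector, so that the
  boxes $B_u$ of distinct nodes at the same depth become disjoint. If
  there are several trees, do this for all of them together. Translate
  the leaf polynomials accordingly. This changes neither their degrees
  nor the functions at depth $1$. For a leaf let $\varphi_\lambda$ be
  $p_\lambda\geq0$. For a node at depth $i$ let
  \[
  \varphi_u=
  \begin{cases}
  (x_i\in B_u)\wedge\bigwedge_r\varphi_{u_r} & \text{if }Q_i=\exists,\\
  (x_i\notin B_u)\vee\bigvee_r\varphi_{u_r} & \text{if }Q_i=\forall.
  \end{cases}
  \]
  We claim that for every nonempty set $W$ of nodes at depth $i$,
  \begin{align*}
  (Q_ix_i)\cdots(Q_\omega x_\omega)\bigvee_{u\in W}\varphi_u
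  &\iff\bigvee_{u\in W}(g_u\geq0) &&\text{if }Q_i=\exists,\\
  (Q_ix_i)\cdots(Q_\omega x_\omega)\bigwedge_{u\in W}\varphi_u
  &\iff\bigwedge_{u\in W}(g_u\geq0) &&\text{if }Q_i=\forall.
  \end{align*}
  We use downward induction. The two cases are dual, so let
  $Q_i=\exists$, and fix $x_i$. If $x_i$ lies in no $B_u$ with $u\in W$,
  the disjunction is false. Otherwise it lies in exactly one, and the
  disjunction reduces to $\bigwedge_r\varphi_{u_r}$. Either $i=\omega$ or
  $Q_{i+1}=\forall$. In both cases the rest of the formula is equivalent
  to $\min_rg_{u_r}\geq0$. The claim now follows from \eqref{eq:game}.

  The lemma is the case $i=1$, after clearing denominators. For one tree
  there are $L+2(V-1)\leq3K$ atoms.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
  By Lemma~\ref{lem:eliminant} and Theorem~\ref{thm:hilbert}, there is a
  rational $c\in U$ for which $E_T(\vz,c)$ is irreducible of degree
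  $\delta(T)$. By Lemma~\ref{lem:threshold}, the number $\beta(c)$ is a
  root of this polynomial and a boundary point of
  $\{z\mid g(z;c)\geq0\}$. Lemma~\ref{lem:prenex} provides the formula.
\end{proof}

\section{Consequences for several free variables and stochastic games}
\label{sec-cons}

We first observe that $\Delta(\kk,d)$ is also the exact bound for the
hypersurfaces that bound a definable set.

\begin{corollary}\label{cor:boundary}
  Let $Y\subseteq\RR^\ell$ be defined by a formula of type $\kk$ and
  degree $d\geq2$. If $H\in\QQ[\vy]$ is irreducible and vanishes on a
  semi-algebraic subset of dimension $\ell-1$ of the boundary of $Y$,
  then $\deg H\leq\Delta(\kk,d)$. This bound is attained for every
  $\ell\geq1$.
\end{corollary}
\begin{proof}
  Take a smooth semi-algebraic stratification compatible with $Y$, with
  the given subset, and with the zero sets of $H$ and of $\nabla H$.
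  Choose a point of the subset in a stratum of dimension $\ell-1$. Near
  this point, $H=0$ is a smooth hypersurface. Membership in $Y$ is
  constant on the hypersurface and on each of its two sides, but it is
  not the same on all three. Hence there is a nonempty open set of pairs
  $(a,b)$ for which some root of $H(a+\vz b)$ is an endpoint of the
  formula $a+zb\in Y$.

  As a polynomial in $\vz$, $a$ and $b$, the polynomial $H(a+\vz b)$ is
  irreducible, since the invertible substitution $a\mapsto a-\vz b$ turns
  it into $H(a)$. Its degree in $\vz$ is $\deg H$. By
  Theorem~\ref{thm:hilbert}, some rational pair $(a,b)$ gives an endpoint
  of degree $\deg H$, and Theorem~\ref{thm:upper} applies. For sharpness,
  add unused free variables to the formula of Theorem~\ref{thm:lower}.
\end{proof}

In applications one usually has a formula with a unique solution.

\begin{corollary}\label{cor:points}
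  Let $d\geq2$ and $\ell\geq1$. If a formula of type $\kk$ and degree $d$
  has exactly one solution in $\RR^\ell$, then each coordinate of the
  solution has degree at most $d(2d-1)^{\ell K-1}$. There is such a
  formula, alternating and with $Q_1=\forall$, for which the first
  coordinate has degree $d^{\ell K}$.
\end{corollary}
\begin{proof}
  Quantify the other $\ell-1$ free variables existentially. The chosen
  coordinate is then an endpoint of a formula of type
  $(\ell-1,k_1,\dots,k_\omega)$, or of type $\kk$ if $\ell=1$.
  Theorem~\ref{thm:upper} and Proposition~\ref{prop:estimates} give the
  upper bound.

  For the example, let $T$ be the proper tree in which every node at
  depth $i\in\{1,\dots,\omega\}$ has $k_i+1$ children. Then $V=L=K$ and
  $\delta(T)=d^K$. The $p^0_\lambda$ are $K$ linear forms in $K$
  unknowns. Their only common zero is the origin, as one sees by
  comparing siblings from the bottom of the tree upwards. So for $c$ near
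  $c^0$ the equations \eqref{eq:leaf} have a unique solution near the
  origin.

  Let $\tilde c$ be the coefficient vector of the polynomials
  $-p_\lambda(-z,-x)$. It is also near $c^0$, and by uniqueness
  $\beta(\tilde c)=-\beta(c)$. By Lemma~\ref{lem:threshold},
  \[
  z=\beta(c)\iff
  |z|\leq\epsilon\ \wedge\ g(z;c)\geq0\ \wedge\ g(-z;\tilde c)\geq0
  \enspace.
  \]
  Since $E_T$ is absolutely irreducible, Theorem~\ref{thm:hilbert} lets
  us choose rational $c^1,\dots,c^\ell$ near $c^0$ in turn, so that
  $\beta_r=\beta(c^r)$ has degree $d^K$ over
  $\QQ(\beta_1,\dots,\beta_{r-1})$. By Lemma~\ref{lem:prenex}, a single
  formula with the given prefix defines the point
  $(\beta_1,\dots,\beta_\ell)$. Its coordinates generate a field of
  degree $d^{\ell K}$. This field has a primitive element
  $\beta_1+a_2\beta_2+\dots+a_\ell\beta_\ell$ with integers $a_r$, and a
  linear change of the free variables makes it the first coordinate.
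\end{proof}

Finally, consider a game with $N$ positions and $m$ actions for each
player in each position. In \cite[Section 4.2]{HKLMT}, the value vector
of an Everett game is defined by a formula with $N$ free variables,
prefix $\forall\exists$, type $(1,2N)$ and degree $m+2$. In
\cite[Section 4.3]{HKLMT}, the formula for a Gillette game has $N$ free
variables, prefix $\forall\exists\forall\exists$, type $(1,1,1,N)$ and
degree $2m+4$. Let $D_{\mathrm E}$ and $D_{\mathrm G}$ be the largest
degrees of a coordinate of a point that is the unique solution of a
formula with these respective parameters. Corollary~\ref{cor:points}
gives
\begin{align*}
(m+2)^{4N^2+2N}&\leq D_{\mathrm E}\leq(2m+3)^{4N^2+2N}\enspace,\\
(2m+4)^{8N^2+8N}&\leq D_{\mathrm G}\leq(4m+7)^{8N^2+8N}\enspace.
\end{align*}
The upper bounds make the degree estimates $m^{O(N^2)}$ of \cite{HKLMT}
explicit. The lower bounds show that no theorem using only these
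parameters of the formulas can reduce the exponents.

\end{document}
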